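# A short proof of the minimax rate for testing treatment-effect homogeneity under finite outcome moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent manuscript determines the minimax $L_2$ separation rate for testing that a conditional mean treatment effect is constant. Its model has a uniform covariate on $[0,1]$, fixed overlap, bounded conditional means, and bounded conditional outcome moments of order $p\in(1,2]$. The Hölder exponents are known, and lie in $(0,1]$ for the propensity and baseline mean and in $[1/4,1]$ for the effect. We give a short, self-contained proof of this result at every sample size, including its comparison with bounded outcomes. For the upper bound, each outcome selects the bandwidth at which its propensity is estimated, which replaces a multiresolution clipping scheme. For the lower bound, a known comparison between noisy bits and erased bits turns both rate regimes into birthday problems. The argument also yields absolute constants: the critical radius lies between $2^{-9}$ and $2^{16}$ times the rate throughout the parameter domain.

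## 1 Introduction

This paper gives a new proof of the main result, Theorem 4, of the manuscript [S]. One observes $n$ independent records $(X,A,Y)$ and tests whether

$$\tau(x)=\mathbb E[Y\mid X=x,A=1]-\mathbb E[Y\mid X=x,A=0]$$

is an unknown constant. The covariate is uniform on $[0,1]$, the propensity lies in $[1/4,3/4]$, and the conditional means are bounded. The propensity, baseline mean and effect have Hölder exponents $\alpha,\beta\in(0,1]$ and $\gamma\in[1/4,1]$. The outcome has a bounded conditional moment of order $p\in(1,2]$.

With $q=(p-1)/p$ and $S=\alpha+\beta$, the smallest uniformly detectable standard deviation of $\tau(X)$ has order

$$n^{-\min\{E_0,E_4\}},\qquad E_0=\frac{2\gamma q}{2\gamma+q},\qquad E_4=\frac{2S}{1+2\alpha+\beta/q+S/(2\gamma)}.$$

The proof in [S] occupies more than a hundred pages. Two ideas remove most of that work.

The first concerns the test. In a score $Y\{A-\hat e_h(X)\}$, estimating the propensity at bandwidth $h$ costs a bias of order $|Y|h^\alpha$. To reach accuracy $\delta$, we let the bandwidth depend on the outcome through $h^\alpha=\delta|Y|^{p-1}$, subject to a floor. The extra bias is then of order $\delta|Y|^p$, which the moment assumption integrates directly. One statistic covers all exponents, and no sum over resolution levels appears.

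The second concerns the converse. We generate each treatment and outcome by sending a hidden bit through a noisy channel. Replacing the noise by suitable erasures can only increase the Le Cam divergence between two mixtures. After erasure, our null and alternative mixtures agree *exactly* unless the surviving bits contain a rare coincidence. A union bound over configurations of at most four records then replaces the likelihood expansions, the intermediate mixture and the sums over connected components used in [S].

The test and priors differ from those in [S]. Theorem 1 below proves every assertion of its Theorem 4, with our test and priors as the witnesses and with multipliers that imply its numerical inequalities.

Sections 2 and 3 cover related work and the setup. Sections 4–6 state the main theorem, the test and a consequence for supplied propensities, and Section 7 is a discussion. The appendices contain all proofs.

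## 2 Related work

The closest work is [S], which contains the only other proof of the theorem that we know. The model and rates are due to it, as are several devices retained here:

- sign randomization of bounded outcomes;
- a cross-block inner product, profiled over the unknown constant and controlled by a two-dimensional projection;
- rare large outcomes and a trigonometric frame in the priors;
- the interaction term in the probability table (8).

Its multiresolution test already links clipping level to resolution. Our outcome-dependent bandwidth is a pointwise form of that link.

Crump et al. [2008] give a sieve test of the same hypothesis. Lu and Song [2026], Lapenta et al. [2026] and Yu [2026] develop recent procedures with asymptotic calibration. Quadratic statistics and random-sign priors are classical in minimax testing [Ingster and Suslina, 2003], and coincidence counts are familiar from uniformity testing [Paninski, 2008]. The product form of projection bias underlies higher-order influence functions [Robins et al., 2008] and cross-fitted series estimators [Newey and Robins, 2018].

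Lower bounds with rough nuisance functions commonly compare two mixtures, following Robins et al. [2009]. Kennedy et al. [2024] do this for pointwise estimation of the effect, using a design density that vanishes on part of the domain. Hou and Li [2026, Theorem 4.6] obtain the pointwise bound under uniform design, and Liu and Neykov [2026] treat global estimation losses. In variance estimation, Aronow and Lopatto [2026] use weights whose squares sum to one and factor the likelihood over connected components. Our construction also has these two features, but it never bounds the likelihood of a component.

The comparison with erasures is not new. It is an instance of the less-noisy order of Körner and Marton [1977], developed for product channels by Polyanskiy and Wu [2017, Section 6] and characterized through chi-square divergence by Makur and Polyanskiy [2018, Theorem 1]. Polyanskiy and Wu [2020, Theorem 3] apply it to reconstruction on graphs; see also Abbe and Boix-Adserà [2020]. Lemma 4 proves the case we need. Our contribution is to apply it separately to the treatment and the outcome of each record, and to analyze the erased experiment by symmetry.

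## 3 Setup and assumptions

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L_2[0,1]$. For $0<\kappa\le1$, the ball $\mathcal H^\kappa$ consists of the functions with $|f|\le20$ and $|f(x)-f(z)|\le20|x-z|^\kappa$. The known exponents are

$$v=(p,\alpha,\beta,\gamma)\in\mathcal V=(1,2]\times(0,1]^2\times[1/4,1],\qquad w=(\alpha,\beta,\gamma).$$

**Definition 1 (Models).** The model $\mathcal M_v$ consists of the laws $P$ of $(X,A,Y)\in[0,1]\times\{0,1\}\times\mathbb R$ with the following properties.

- **(Design.)** $X$ is uniform.
- **(Propensity.)** $\mathbb E[A\mid X]=e(X)$, where $e\in\mathcal H^\alpha$ and $1/4\le e\le3/4$.
- **(Means.)** $\mathbb E[Y\mid X,A]=m_0(X)+A\tau(X)$, where $m_0\in\mathcal H^\beta$, $\tau\in\mathcal H^\gamma$ and $|m_0|,|\tau|\le1/2$.
- **(Moment.)** $\mathbb E[|Y|^p\mid X,A]\le10$ almost surely.

The bounded model $\mathcal M^{\rm b}_w$ and the signed-binary model $\mathcal M^{\rm bin}_w$ are the subsets of $\mathcal M_{(2,w)}$ on which $|Y|\le1$ and $|Y|=1$, respectively. In each model, the null consists of the laws with constant $\tau$.

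**Definition 2 (Risk and critical radius).** Put $d(P)=\inf_{c\in\mathbb R}\|\tau-c\|$ and $D_v=\sup_{\mathcal M_v}d(P)$. Consider randomized tests based on $n\ge2$ independent records whose rejection probability is at most $1/10$ throughout the null. For $0<r<D_v$, let $B_n(v,r)$ be the infimum over these tests of the worst type-II error on $\{P\in\mathcal M_v:d(P)\ge r\}$. The capped critical radius is

$$r_n^*(v)=\inf\big(\{r\in(0,D_v):B_n(v,r)\le1/10\}\cup\{D_v\}\big).$$

Superscripts $\rm b$ and $\rm bin$ denote the same quantities in the two submodels.

For a finitely supported prior $\pi$ on record laws, write $\mathbb P_\pi=\int P^{\otimes n}\pi(dP)$. Total variation, $\rm TV$, is the largest difference between the probabilities of an event.

## 4 Separation rates and outcome tails

**Definition 3 (Scales and multipliers).** With $q,S,E_0,E_4$ as in the introduction, set

$$D_p=1+2\alpha+\frac\beta q+\frac S{2\gamma},\qquad F=\frac{2\alpha}{p-1}+\frac\beta q+\frac S{2\gamma},\qquad E=\min\{E_0,E_4\},\qquad \rho_n(v)=n^{-E}.$$

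We write $E(p)$, $F(p)$ and so on when $p$ varies with $w$ fixed. Let $c_v,C_v$ be any numbers with

$$0<c_v\le\begin{cases}2^{-4},&F\ge1,\\2^{-9},&F<1,\end{cases}\qquad C_v\ge2^{16}.\tag{1}$$

Put $d_0=1/(8\sqrt2)$ and $N_v=\lceil\max\{4,(2C_v/d_0)^{1/E}\}\rceil$. The quantities $\rho^{\rm b}_n(w),c^{\rm b}_w,C^{\rm b}_w,N^{\rm b}_w$ are the values at $(2,w)$. Finally, $\Delta_n(v)=r^*_n(v)/r_n^{*,\rm b}(w)$.

**Proposition 1 (Benchmark equivalence).** We have $\mathcal M_w^{\rm bin}\subseteq\mathcal M^{\rm b}_w\subseteq\mathcal M_v$ and $1/4<D_w^{\rm bin}=D_w^{\rm b}=D_v\le1/2$. For $n\ge2$ and $0<r<D_v$,

$$B^{\rm bin}_n(w,r)=B^{\rm b}_n(w,r)\le B_n(v,r),\qquad r_n^{*,\rm bin}(w)=r_n^{*,\rm b}(w)\le r_n^*(v).$$

**Theorem 1 (Critical radii and the cost of tails).** The following hold for every $v\in\mathcal V$, every $n\ge2$ and all multipliers satisfying (1).

**(a) Matched radii.**
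$$c_v\rho_n(v)\le r^*_n(v)\le C_v\rho_n(v),\qquad c^{\rm b}_w\rho^{\rm b}_n(w)\le r_n^{*,\rm b}(w)=r_n^{*,\rm bin}(w)\le C^{\rm b}_w\rho^{\rm b}_n(w).$$
Each lower separation lies in $(0,D_v)$, and the corresponding minimax risk there is at least $2/5$.

**(b) Size and power.** The test of Algorithm 1 has size at most $0.0075$ on the null of $\mathcal M_v$. Its type-II error is at most $0.0075$ at every $P\in\mathcal M_v$ with $d(P)\ge C_v\rho_n(v)$. Run at $(2,w)$, it has the same guarantees on $\mathcal M^{\rm b}_w$ at separation $C_w^{\rm b}\rho_n^{\rm b}(w)$.

**(c) Thresholds.** Both scales tend to zero. Moreover, $C_v\rho_n(v)<d_0<D_v$ for $n\ge N_v$, and $C^{\rm b}_w\rho^{\rm b}_n(w)<d_0$ for $n\ge N_w^{\rm b}$.

**(d) Phases and radius ratio.** We have $E_4-E_0=E_0(F-1)/D_p$. Hence $E=E_0$ if $F\ge1$, and $E=E_4$ if $F<1$. Also
$$E(2)-E(p)=\begin{cases}\dfrac{4\gamma^2(2-p)}{(4\gamma+1)(2\gamma p+p-1)},&F(2)\ge1,\\[2mm] E_4(2)-E_0(p),&F(2)<1\le F(p),\\[1mm] \dfrac{2S\beta(2-p)}{(p-1)D_pD_2},&F(p)<1,\end{cases}$$
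and
$$\max\Big\{1,\frac{c_v}{C_w^{\rm b}}n^{E(2)-E(p)}\Big\}\le\Delta_n(v)\le\frac{C_v}{c_w^{\rm b}}n^{E(2)-E(p)}.$$

**(e) Tail and equality regions.** On the nonempty relatively open set $\{p<2\}$, we have $E(p)<E(2)$, and both $\rho_n(v)/\rho^{\rm b}_n(w)$ and $\Delta_n(v)$ tend to infinity. The ratio $\Delta_n(v)$ is bounded in $n$ exactly when $p=2$.

**(f) Large outcomes are essential.** Let $p<2$. There are finite priors $\pi_0$ on the null and $\pi_1$ on $\{P\in\mathcal M_v:c_v\rho_n(v)\le d(P)<D_v\}$ with ${\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le1/4$. Under all their support laws, $Y\in\{0,\pm L_{n,v}\}$, where $L_{n,v}\to\infty$. In contrast, for all $n$ beyond some $N(v)$, any finite priors on the bounded null and on $\{P\in\mathcal M^{\rm b}_w:d(P)\ge c_v\rho_n(v)\}$ have mixtures at total variation at least $1/2$.

**(g) Uniformity.** One may take $c_v=2^{-9}$ and $C_v=2^{16}$ on all of $\mathcal V$. Whenever $C_v$ is locally bounded, $N_v$ and $N_w^{\rm b}$ are bounded on compact sets.

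The multipliers of [S, Definition 15 and Theorem 2] satisfy (1). Its $c_v$ equals $4^{-\gamma}/(16\sqrt3)$ when $F\ge1$ and is at most $2^{-17}$ when $F<1$. Its $C_v$ exceeds $2^{14}\sqrt{A_*}$ for a constant $A_*>16$ defined there. By their explicit formulas, both are locally bounded above and away from zero. Theorem 1 therefore holds with those multipliers and thresholds.

## 5 A calibrated test with outcome-dependent bandwidths

For $0<h\le1$, let $I_h(x)$ be the dyadic cell containing $x$ whose length lies in $(h/2,h]$. Cells are half-open, except that the last one contains $1$. The symbol $\Pi_h$ denotes both averaging over these cells and its kernel,

$$\Pi_h(x,z)=\mathbf 1\{z\in I_h(x)\}/|I_h(x)|.$$

**Algorithm 1 (Homogeneity test).** For $n=2,3$, never reject. For $n\ge4$, proceed as follows.

1. Put $s=\lfloor n/4\rfloor$ and fix four disjoint blocks $\mathcal I_1,\mathcal I_2,\mathcal J_1,\mathcal J_2$ of $s$ records. Set
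$$\delta=s^{-E},\qquad H=\delta^{1/\gamma},\qquad h_0=\min\{H,\delta^{1/S}\}.$$
2. For $y\in\mathbb R$, define a truncated value and a bandwidth,
$$\bar y=y\,\mathbf 1\{\delta|y|^{p-1}\le1\},\qquad h(y)=\max\{h_0,(\delta|\bar y|^{p-1})^{1/\alpha}\}\in[h_0,1].$$
3. For $k\in\{1,2\}$ and $V\in\{Y,A\}$, form
$$\hat e_{k,h}(x)=\frac1s\sum_{j\in\mathcal J_k}A_j\Pi_h(x,X_j),\qquad Z_k^V=\frac1s\sum_{i\in\mathcal I_k}\bar V_i\,\{A_i-\hat e_{k,h(V_i)}(X_i)\}\,\Pi_H(X_i,\cdot).$$
4. Put $W(c)=\langle Z_1^Y-cZ_1^A,\;Z_2^Y-cZ_2^A\rangle$. Reject if $\min_{|c|\le1/2}W(c)>2\cdot10^6\,\delta^2$.

**Theorem 2 (Calibration and power).** For every $v\in\mathcal V$ and $n\ge2$, Algorithm 1 has size at most $0.0075$ on the null of $\mathcal M_v$. Its type-II error is at most $0.0075$ at every $P\in\mathcal M_v$ with $d(P)\ge2^{16}\rho_n(v)$.

## 6 Supplied propensity scores

The same arguments recover the supplied-propensity rates of [S, Theorems 5–7]. Let $r^{*,e}_n(v)$ be the critical radius on $\mathcal M_v$ when the test also receives the function $e$.

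**Corollary 1 (Supplied propensity).** For every $v\in\mathcal V$ and $n\ge2$,

$$2^{-4}n^{-E_0}\le r_n^{*,e}(v)\le2^{12}n^{-E_0}.$$

These bounds also hold on the larger model in which the Hölder conditions on $e$ and $m_0$ are relaxed to continuity. On $\mathcal M_v$, the ratio $r^*_n(v)/r^{*,e}_n(v)$ has order $n^{E_0-E}$, so it is bounded exactly when $F\ge1$.

## 7 Discussion

The converse gives both exponents the same meaning. At separation $r$, the effect can change sign across $M\asymp r^{-1/\gamma}$ cells. In the erased experiment, a random sign becomes visible only when two pieces of evidence fall in the same cell. This requires about $\sqrt M$ pieces in total.

With a constant propensity, one piece is a surviving outcome, and outcomes survive with probability of order $r^{1/q}$. The balance $nr^{1/q}\asymp\sqrt M$ gives $E_0$.

With nuisance functions oscillating at frequency $K=r^{-1/S}$, one piece is a surviving treatment close to a surviving outcome. The survival probabilities have orders $K^{-2\alpha}$ and $K^{-\beta/q}$. The balance $n^2K^{-1-2\alpha-\beta/q}\asymp\sqrt M$ gives $E_4$.

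### 7.1 Limitations

As in [S], the design is uniform and one-dimensional, and the exponents are known. The constants are too conservative for practical calibration. We do not analyze the particular test or priors of [S]. That manuscript reports a Lean verification, whereas the proofs here have not been machine-checked.

# Appendices

## A Benchmark equivalence and exponent identities

**Proof of Proposition 1.** The inclusions are immediate. Both conditional means of any $P\in\mathcal M_v$ lie in $[-1,1]$. So there is a unique signed-binary law $P^{\rm bin}\in\mathcal M_w^{\rm bin}$ with the same $e,m_0,\tau$, and the three suprema agree. They are at most $1/2$. The choice $e=1/2$, $m_0=0$, $\tau(x)=x-1/2$ gives $d=12^{-1/2}>1/4$.

If $|Y|\le1$, replacing $Y$ by a random sign with mean $Y$ turns a sample from $P$ into one from $P^{\rm bin}$. Every binary-model test thus yields a bounded-model test with the same worst errors, so $B_n^{\rm b}\le B_n^{\rm bin}$. The inclusions give $B^{\rm bin}_n\le B_n^{\rm b}\le B_n$. The statements about radii follow. ∎

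We record the algebra used below. Put $t=(2-p)/(p-1)\ge0$, so that $1/q=2+t$ and $1/(p-1)=1+t$. Substitution gives

$$\frac1{E_0}=2+t+\frac1{2\gamma},\qquad \frac2{E_4}=2+\frac{1+\beta t}S+\frac1{2\gamma},\qquad \frac{2S}{E_0}-D_p=F-1.\tag{2}$$

Put $\Gamma=2\alpha+\beta/q\ge2S$. Since $1/(2\gamma)\le2$,

$$E_0\le\min\{\gamma,1/2\},\qquad \frac S{2\gamma}\le\Gamma,\qquad \frac S\gamma\le\Gamma+\frac S{2\gamma}=D_p-1\le F.\tag{3}$$

## B Bias, covariance, and profiling

Throughout this appendix, $P\in\mathcal M_v$ and $n\ge4$. The scores lie in the range $\mathcal F$ of $\Pi_H$, whose dimension is at most $2/H$. Write $\theta(c)=\mathbb E[Z_1^Y-cZ_1^A]$. Both choices $V\in\{Y,A\}$ satisfy $\mathbb E[|V|^p\mid X]\le10$, and hence $\mathbb E[|V|\mid X]\le10$.

**Lemma 1 (Score mean).** For $|c|\le1/2$, we have $\|\theta(c)\|\ge\frac3{16}d(P)-704\delta$. If $\tau\equiv c$, then $\|\theta(c)\|\le700\delta$.

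*Proof.* Put $e_0=\Pi_{h_0}e$. We first show that

$$\big|\bar V\{A-(\Pi_{h(V)}e)(X)\}-V\{A-e_0(X)\}\big|\le20\,\delta|V|^p.\tag{4}$$

If $\bar V\ne V$, the left side is at most $|V|\le\delta|V|^p$. If $\bar V=V$ and $h(V)=h_0$, it vanishes. Otherwise $h(V)^\alpha=\delta|V|^{p-1}$, and both projections average $e$ over subsets of $I_{h(V)}(X)$. They differ by at most $20h(V)^\alpha$, which proves (4).

Next, with $\omega=e(1-e_0)>0$,

$$\mathbb E[(Y-cA)\{A-e_0(X)\}\mid X=\cdot\,]=\omega(\tau-c)+(e-e_0)m_0.$$

Because $h_0\le H$ and $e-e_0$ has mean zero on each cell of $\Pi_{h_0}$,

$$|\Pi_H\{(e-e_0)m_0\}|=|\Pi_H\{(e-e_0)(m_0-\Pi_{h_0}m_0)\}|\le400h_0^S\le400\delta.$$

The blocks are independent and $\mathbb E\hat e_{k,h}=\Pi_he$. Applying (4) to $Y$ and to $A$ therefore gives

$$\|\theta(c)-\Pi_H\{\omega(\tau-c)\}\|\le(200+100+400)\delta=700\delta.$$

This proves the second claim.

For the first, write $\Pi_H\{\omega(\tau-c)\}=(\Pi_H\omega)(\tilde\tau-c)$, where $\tilde\tau=\Pi_H(\omega\tau)/\Pi_H\omega$. As a weighted cell average, $\tilde\tau$ is within $20H^\gamma=20\delta$ of $\tau$. Also $\Pi_H\omega=\Pi_H\{e_0(1-e_0)\}\ge3/16$. Hence $\|\Pi_H\{\omega(\tau-c)\}\|\ge\frac3{16}\{d(P)-20\delta\}$. ∎

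The next proof uses Doob's $L_2$ maximal inequality for the dyadic martingale [Doob, 1953]: for $g\in L_2[0,1]$, the function $g^*=\sup_h|\Pi_hg|$ satisfies $\|g^*\|\le2\|g\|$.

**Lemma 2 (Score covariance).** For $f\in\mathcal F$ and $V\in\{Y,A\}$,
$${\rm Var}\langle f,Z_k^V\rangle\le430\,\delta^2\sqrt H\,\|f\|^2.$$

*Proof.* By (2), (3) and $E\le E_0,E_4$,

$$s^{-1}\le\delta^{2+t}\sqrt H,\qquad s^{-2}\le\delta^{2+(1+\beta t)/S}\sqrt H,\qquad s^{-1}\le H.\tag{5}$$

The definition of the bandwidth gives $\bar y^2\le|y|^p\delta^{-t}h(y)^{\alpha t}$. We claim that

$$\frac{\bar y^2}s\le|y|^p\delta^2\sqrt H,\qquad \frac{\bar y^2}{s^2h(y)}\le|y|^p\delta^2\sqrt H.\tag{6}$$

The first bound follows from (5) and $h(y)\le1$. For the second, use $h(y)^{\alpha t-1}\le\max\{1,h_0^{\alpha t-1}\}$. If $\alpha t\ge1$ or $h_0=H$, this maximum is at most $s$, and the first inequality of (5) applies. Otherwise $\delta^{-t}h_0^{\alpha t-1}=\delta^{-(1+\beta t)/S}$, and the second applies.

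Now decompose the variance by conditioning on the block $\mathcal J_k$. Given that block, $\langle f,Z_k^V\rangle$ is an average of $s$ independent copies of $f(X)\bar V\{A-\hat e_{k,h(V)}(X)\}$. Since ${\rm Var}\,\hat e_{k,h}(x)\le2/(sh)$, the expected conditional variance is at most

$$\frac1s\,\mathbb E\Big[f(X)^2\,\bar V^2\Big(1+\frac2{s\,h(V)}\Big)\Big]\le30\,\delta^2\sqrt H\,\|f\|^2,$$

by (6). The conditional mean is a constant minus $s^{-1}\sum_{j\in\mathcal J_k}A_jg(X_j)$, where $g(z)=\mathbb E[f(X)\bar V\,\Pi_{h(V)}(X,z)]$ is bounded. By Fubini's theorem and Doob's inequality,

$$\|g\|^2=\mathbb E[f(X)\bar V\,(\Pi_{h(V)}g)(X)]\le10\langle|f|,g^*\rangle\le20\|f\|\|g\|.$$

The variance of the conditional mean is thus at most $400\|f\|^2/s\le400\,\delta^2\sqrt H\|f\|^2$. ∎

**Lemma 3 (Profiling).** Let $(Z_k^Y,Z_k^A)$, $k=1,2$, be independent and identically distributed pairs in $\mathcal F$, and define $W$ and $\theta$ from them as above. Suppose ${\rm Var}\langle f,Z^V_k\rangle\le\Lambda\sqrt H\|f\|^2$ for all $f\in\mathcal F$ and both $V$. Then there is a random variable $\Xi\ge0$ with $\mathbb E\Xi\le13.7\Lambda$ such that

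$$\tfrac12\|\theta(c)\|^2-\Xi\le W(c)\le\tfrac32\|\theta(c)\|^2+\Xi\qquad\text{for all }|c|\le\tfrac12.\tag{7}$$

*Proof.* Put $U_k^V=Z_k^V-\mathbb EZ_k^V$ and $U_k(c)=U_k^Y-cU_k^A$. Let $\mathsf P$ be the orthogonal projection onto the span of $\mathbb EZ_1^Y$ and $\mathbb EZ_1^A$. Then

$$W(c)-\|\theta(c)\|^2=\langle\theta(c),\mathsf P\{U_1(c)+U_2(c)\}\rangle+\langle U_1(c),U_2(c)\rangle.$$

The inequality $|\langle x,y\rangle|\le\frac12\|x\|^2+\frac12\|y\|^2$ gives (7) with

$$\Xi=\sum_V\|\mathsf P(U_1^V+U_2^V)\|^2+\sum_{V,V'}|\langle U_1^V,U_2^{V'}\rangle|.$$

Since $\mathsf P$ has rank at most two, each term of the first sum has mean at most $4\Lambda$. By independence, each term of the second has second moment at most $(\Lambda\sqrt H)^2\dim\mathcal F\le2\Lambda^2$. Hence $\mathbb E\Xi\le(8+4\sqrt2)\Lambda$. ∎

## C Lower bounds by erasure

### C.1 Flips and erasures

A *flip with correlation* $\varrho\in[0,1]$ multiplies a sign by an independent sign of mean $\varrho$. An *erasure with retention* $\varepsilon$ reports the sign with probability $\varepsilon$ and reports $0$ otherwise.

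**Lemma 4 (Erasure comparison).** Let $P,Q$ be laws on $\{\pm1\}^N$. Send each coordinate $k$ independently through either a flip with correlation $\sqrt{\varepsilon_k}$ or an erasure with retention $\varepsilon_k$, and call the output laws $P',Q'$. Let the random set $R$ contain each $k$ independently with probability $\varepsilon_k$, and let $P_R,Q_R$ be the marginals on $R$. Then

$${\rm TV}(P',Q')^2\le\Pr(P_R\ne Q_R).$$

*Proof.* We use the Le Cam divergence ${\rm LC}(P,Q)=\frac12\sum(P-Q)^2/(P+Q)$, with $0/0=0$. It is at most $1$, and by Cauchy–Schwarz it is at least ${\rm TV}^2$.

We show that replacing one flip of correlation $\varrho$ by an erasure of retention $\varrho^2$ cannot decrease the divergence of the outputs. Fix a value $z$ of the other outputs. Write the sum and the difference of the two probabilities of $(z,\pm1)$, before the flip, as $\mu\pm\mu'$ and $\nu\pm\nu'$. We may assume $\mu>0$. After the flip, $z$ contributes

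$$J(\varrho)=\frac12\sum_\pm\frac{(\nu\pm\varrho\nu')^2}{\mu\pm\varrho\mu'}=\frac{\nu^2}\mu+\varrho^2\,\frac{(\nu'\mu-\nu\mu')^2}{\mu(\mu^2-\varrho^2\mu'^2)}.$$

The last fraction is nondecreasing in $\varrho$, and it is zero if $|\mu'|=\mu$. Thus $J(\varrho)\le(1-\varrho^2)J(0)+\varrho^2J(1)$. The right side is the contribution of $z$ after the erasure.

Replace the flips one at a time. The final output reveals $R$, whose law is the same under $P$ and $Q$. Its divergence is therefore $\mathbb E\,{\rm LC}(P_R,Q_R)\le\Pr(P_R\ne Q_R)$. ∎

### C.2 Records generated from hidden bits

Fix $0<a\le1$ and $0<b<1$, and put $\varepsilon=b^{1/q}$ and $L=b^{-1/(p-1)}$. Let $\xi,\eta,\zeta$ be continuous functions for which the following table is nonnegative. Draw $X$ uniformly, and draw a *treatment bit* $A^*$ and an *outcome bit* $Y^*$ from

$$\Pr(A^*=\ell,\,Y^*=k\mid X)=\tfrac14\{(1+\ell\xi)(1+k\eta)+\ell k\,\zeta(1-a^2\xi^2)\},\qquad\ell,k=\pm1,\tag{8}$$

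with all functions evaluated at $X$. Obtain $2A-1$ from $A^*$ by a flip with correlation $a$. Obtain $Y$ independently in one of two ways.

- **(Marked version.)** Erase $Y^*$ with retention $\varepsilon$ and multiply the result by $L$.
- **(Binary version, for $p=2$.)** Flip $Y^*$ with correlation $b=\sqrt\varepsilon$.

Since $\varepsilon L=b$ and $\varepsilon L^p=1$, in both versions $Y$ has conditional mean $bY^*$ and $\mathbb E[|Y|^p\mid X,A]=1$. From (8),

$$\mathbb E[Y\mathbf 1\{2A-1=\ell\}\mid X]=\frac{1+\ell a\xi}2\;b\,\{\eta+\ell a\zeta(1-\ell a\xi)\},$$

and hence

$$e=\frac{1+a\xi}2,\qquad m_0=b\{\eta-a\zeta(1+a\xi)\},\qquad\tau=2ab\,\zeta.\tag{9}$$

Smoothness will be checked through a consequence of $\min\{1,x\}\le x^\kappa$, valid for $T\ge1$:

$$|f|\le1\text{ and }f\text{ is }20T\text{-Lipschitz}\quad\Longrightarrow\quad T^{-\kappa}f\in\mathcal H^\kappa.\tag{10}$$

Consider two priors $\pi_0,\pi_1$ on $(\xi,\eta,\zeta)$. *Retain* each treatment bit with probability $a^2$ and each outcome bit with probability $\varepsilon$, all independently. Call the covariates and retained set *revealing* if, given them, the retained bits have different laws under the two mixtures. The covariates have the same law under both mixtures. So Lemma 4, applied conditionally on them, and Jensen's inequality give

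$${\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})^2\le\Pr(\text{revealing})\tag{11}$$

in both versions.

Both constructions below divide $[0,1]$ into $M$ equal cells and give each cell $I$ a *state* $\sigma_I$. Under $\pi_0$ all states are $0$. Under $\pi_1$ they are independent fair signs.

### C.3 The effect-smoothness bound

**Lemma 5 (Constant-propensity priors).** For every $v\in\mathcal V$ and $n\ge2$, in either version, there are finite priors $\pi_0,\pi_1$ on $\mathcal M_v$ with $e\equiv1/2$ and ${\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le1/4$. On the support of $\pi_0$, $\tau\equiv0$. On the support of $\pi_1$, $2^{-4}n^{-E_0}\le d(P)\le1/4$.

*Proof.* Take $M=\lceil n^{E_0/\gamma}\rceil\le2n^{E_0/\gamma}$, $a=1$, $b=M^{-\gamma}/4$, and

$$\xi=0,\qquad\eta(x)=\zeta(x)=\tfrac12\sigma_I\sin(2\pi Mx)\quad(x\in I).$$

The table (8) is nonnegative. By (9), $e=1/2$, $m_0=0$ and $\tau=b\sigma_I\sin(2\pi Mx)$. The laws lie in $\mathcal M_v$ by (10). Under $\pi_1$ we have $d(P)=b/\sqrt2$, which is in the stated range.

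If a cell contains at most one retained outcome bit, the law of its retained bits is affine in $\sigma_I$. Averaging over $\sigma_I=\pm1$ then gives the null law. The cells are independent, so a revealing configuration has two retained outcome bits in one cell. Therefore

$$\Pr(\text{revealing})\le\frac{n^2\varepsilon^2}M\le2^{-8}n^2M^{-1-2\gamma/q}\le2^{-8},$$

and (11) completes the proof. ∎

### C.4 The rough-confounding bound

**Lemma 6 (Rough priors).** Suppose $F<1$. For every $n\ge2$, in either version, there are finite priors $\pi_0,\pi_1$ on $\mathcal M_v$ with ${\rm TV}(\mathbb P_{\pi_0},\mathbb P_{\pi_1})\le1/4$. On the support of $\pi_0$, $\tau\equiv0$. On the support of $\pi_1$, $2^{-9}n^{-E_4}\le d(P)\le1/4$.

*Proof.* **1. Construction.** Take

$$K=n^{2/D_p},\qquad M=\lceil K^{S/\gamma}\rceil,\qquad a=K^{-\alpha}/4,\qquad b=K^{-\beta}/4.$$

By (3) and $F<1$, we have $K\ge n$ and $M\le2K^{S/\gamma}\le2K$. The functions

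$$f_k(x)=\cos\{\tfrac\pi2(Kx-k)\}\,\mathbf 1\{|Kx-k|<1\},\qquad0\le k\le\lceil K\rceil,$$

satisfy $\sum_kf_k^2=1$ on $[0,1]$, with at most two nonzero terms at each point. Using independent fair signs $\lambda_{I,k}$, define on each cell $I$

$$\xi(x)=\tfrac14\sin(\pi Mx)\sum_k\lambda_{I,k}f_k(x),\qquad u(x)=\mathbb E\,\xi(x)^2=\tfrac1{16}\sin^2(\pi Mx).$$

In state $0$, let $\eta$ be an independent copy of $\xi$. In state $\sigma=\pm1$, let $\eta=\sigma\xi$. In every state, put $\zeta=-\sigma u/(1-a^2u)$.

**2. Membership and separation.** All three functions vanish at cell boundaries. The functions $\xi,\eta$ are bounded by $1/2$ and are $3K$-Lipschitz. The function $\zeta$ is bounded by $1/15$ and is $K^{S/\gamma}$-Lipschitz. Hence (8) is positive, and $\eta-a\zeta(1+a\xi)$ is bounded by $1$ and is $4K$-Lipschitz. By (9) and (10), all the laws lie in $\mathcal M_v$, with $|\tau|\le1/4$. Under $\pi_0$, $\tau\equiv0$.

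The map $u\mapsto u/(1-a^2u)$ has derivative at least $1$, so it does not decrease variance. Under $\pi_1$, the variance of $\tau(X)$ within each cell is therefore at least $(2ab)^2\,{\rm Var}\,u(X)=(ab)^2/512$. Thus $d(P)\ge ab/32=2^{-9}n^{-E_4}$.

**3. Four properties of the hidden bits.** Fix the covariates and a cell. Let $Q_\sigma$ be the law of its hidden bits in state $\sigma$, averaged over the coefficients. Cells are independent under both priors, so it suffices to compare $Q_0$ with $\bar Q=(Q_1+Q_{-1})/2$.

- **(i)** Under each $Q_\sigma$, groups of records separated by more than $2/K$ are independent. They use disjoint coefficients.
- **(ii)** The joint law of the treatment bits does not depend on $\sigma$, and neither does that of the outcome bits. Indeed, the marginals of (8) involve only $\xi$ and only $\eta$, respectively.
- **(iii)** The two bits of a single record are uniform on $\{\pm1\}^2$ in every state. Indeed, $\mathbb E\xi=\mathbb E\eta=0$ and $\mathbb E[\xi\eta+\zeta(1-a^2\xi^2)]=\sigma u-\sigma u=0$.
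- **(iv)** Negating all treatment bits, or all outcome bits, turns $Q_\sigma$ into $Q_{-\sigma}$. In (8), these operations replace $(\xi,\eta,\zeta)$ by $(-\xi,\eta,-\zeta)$ and $(\xi,-\eta,-\zeta)$, respectively.

**4. Revealing configurations.** Fix the retained set. List from left to right the records of the cell that have a retained bit, and cut the list into *clusters* at gaps larger than $2/K$. Call a cluster *active* if it has at least two records and retained bits of both kinds, and call its retained bits active too. By (i)–(iii), the retained bits of inactive clusters are independent of the active bits in every state, and their law does not depend on the state. Only the active bits can distinguish $Q_0$ from $\bar Q$.

Suppose exactly one active bit is an outcome bit. By (iv), both $Q_0$ and $\bar Q$ are invariant under negating the outcome bits. Under each, that bit is therefore a fair sign independent of the other active bits. Those are treatment bits, whose law is common by (ii). So the two laws agree. The same holds if exactly one active bit is a treatment bit.

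A revealing configuration thus has a cell with at least two active bits of each kind. In that cell, list the bits of an active cluster from left to right, and remove two consecutive bits of different kinds. If there is another active cluster, do the same there. If not, the remaining list still contains both kinds and has gaps at most $6/K$, so we can again remove two consecutive bits of different kinds.

Call two distinct records *close* if they lie in one cell and within $6/K$ of each other. We have found in one cell two pairs $(A_i^*,Y_j^*)$ made of four distinct retained bits. In each pair, either $i$ and $j$ are close, or $i=j$ and that record is close to another.

**5. Counting.** Let $N_I$ be the number of ordered close pairs in cell $I$. There are at most $2N_I$ index pairs $(i,j)$ of the kind just described. A union bound gives

$$\Pr(\text{revealing})\le4(a^2\varepsilon)^2\sum_I\mathbb EN_I^2.$$

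Two ordered pairs share two, one or no records. Splitting accordingly and using $n\le K$,

$$\sum_I\mathbb EN_I^2\le2n^2\,\frac{12}K+4n^3\Big(\frac{12}K\Big)^2+\frac{n^4}M\Big(\frac{12}K\Big)^2\le600\,\frac{n^2}K+\frac{144}M\Big(\frac{n^2}K\Big)^2.$$

Now $n^2/K=K^{\Gamma+S/(2\gamma)}$. By (3) and $M\ge K^{S/\gamma}$, the right side is at most $744K^{2\Gamma}$. Finally $a^2\varepsilon\le2^{-8}K^{-\Gamma}$, so

$$\Pr(\text{revealing})\le4\cdot744\cdot2^{-16}<1/16.$$

Inequality (11) completes the proof. ∎

## D Proofs of the main results

**Proof of Theorem 2.** For $n=2,3$, the size is zero and no law has $d(P)\ge2^{16}\rho_n(v)$. Let $n\ge4$. Lemmas 2 and 3 give (7) with $\mathbb E\Xi\le6000\delta^2$. By Markov's inequality, $\Xi\le8\cdot10^5\delta^2$ with probability at least $0.9925$. Work on this event.

If $\tau\equiv c$, then $|c|\le1/2$, and Lemma 1 gives

$$W(c)\le(\tfrac32\cdot700^2+8\cdot10^5)\delta^2<2\cdot10^6\delta^2.$$

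So the test accepts.

For the power, $n\le7s$ and $E\le1/2$ imply $\delta\le3\rho_n(v)$. If $d(P)\ge2^{16}\rho_n(v)$, Lemma 1 gives $\|\theta(c)\|\ge(4096-704)\delta>3000\delta$ for every $|c|\le1/2$. Then $W(c)>(4.5-0.8)10^6\delta^2$ for all such $c$, and the test rejects. ∎

**Proof of Theorem 1.** Multiplying the last identity of (2) by $E_0/D_p$ gives the phase identity in (d).

Part (b) is Theorem 2 at $v$ and at $(2,w)$. It gives the upper bounds in (a) when the upper separation is below $D_v$. Otherwise they hold because the radii are capped at $D_v$.

For the lower bounds, use the marked priors of Lemma 5 if $F\ge1$ and of Lemma 6 if $F<1$. Their alternatives satisfy $c_v\rho_n(v)\le d(P)\le1/4<D_v$. A test of size $1/10$ has average power at most $1/10+1/4$ under $\pi_1$. Hence $B_n(v,r)>2/5$ for all $0<r\le c_v\rho_n(v)$, and $r_n^*(v)\ge c_v\rho_n(v)$. The binary priors at $(2,w)$ give the same conclusions in the bounded model. With Proposition 1, this proves (a). Dividing the bounds in (a) and using $r_n^{*,\rm b}\le r_n^*$ gives the ratio bounds in (d).

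Next, $F(p)-F(2)=(2\alpha+\beta)t\ge0$ and $D_p-D_2=\beta t$. Direct subtraction gives

$$E_0(2)-E_0(p)=\frac{4\gamma^2(2-p)}{(4\gamma+1)(2\gamma p+p-1)},\qquad E_4(2)-E_4(p)=\frac{2S\beta(2-p)}{(p-1)D_pD_2}.$$

The phase rule at $p$ and at $2$ now yields the three cases in (d). Both differences are positive for $p<2$ and zero for $p=2$, so (e) follows from the ratio bounds. Parts (c) and (g) follow from (1), the definition of $N_v$, and the continuity and positivity of $E$.

The marked priors above prove the first half of (f), because $b\to0$ and so $L_{n,v}=b^{-1/(p-1)}\to\infty$. For the second half, (e) gives $C_w^{\rm b}\rho_n^{\rm b}(w)\le c_v\rho_n(v)$ for all large $n$. The bounded-model test in (b) then rejects with probability at most $0.0075$ under any bounded null mixture, and at least $0.9925$ under any mixture of the stated bounded alternatives. Their total variation is at least $0.985$. ∎

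**Proof of Corollary 1.** The priors of Lemma 5 lie in both models and share the propensity $1/2$. Supplying it conveys no information, so the lower bound follows as above.

For the upper bound we may assume $n\ge4$, since the cap is at most $1/2$. Run Algorithm 1 with $\delta=s^{-E_0}\le3n^{-E_0}$, with $e$ in place of every $\hat e_{k,h}$, and with cutoff $14000\delta^2$. The only bias now comes from truncating $Y$, so $\theta(c)$ is within $10\delta$ of $\Pi_H\{e(1-e)(\tau-c)\}$. The last step of Lemma 1, with $\omega=e(1-e)$, gives $\|\theta(c)\|\ge\frac3{16}d(P)-14\delta$.

Each score is now an average of independent terms. The first bound in (6), which needs only $\delta\ge s^{-E_0}$, shows that Lemma 3 applies with $\Lambda=10\delta^2$. Thus $\Xi\le13700\delta^2$ with probability at least $0.99$. On that event, $W(c)\le13850\delta^2$ if $\tau\equiv c$. If instead $d(P)\ge2^{12}n^{-E_0}$, then $\|\theta(c)\|\ge242\delta$ and $W(c)>15000\delta^2$ for all $|c|\le1/2$.

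No smoothness of $e$ or $m_0$ was used, so the upper bound holds on both models. The statement about the ratio follows from Theorem 1(a) and (d). ∎

## References

[S] Manuscript on minimax testing of conditional mean treatment-effect homogeneity under finite outcome moments. The copy consulted shows no title or author names.

E. Abbe and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

P. M. Aronow and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

R. K. Crump, V. J. Hotz, G. W. Imbens and O. A. Mitnik (2008). Nonparametric tests for treatment effect heterogeneity. *Review of Economics and Statistics* 90.

J. L. Doob (1953). *Stochastic Processes*. Wiley.

Y. Hou and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

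Yu. I. Ingster and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

J. Körner and K. Marton (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.

E. Lapenta, A. Strittmatter and P. Vergara Merino (2026). A machine-learning-compatible omnibus test for treatment effect heterogeneity. arXiv:2607.06412.

S. Liu and M. Neykov (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

H. Lu and X. Song (2026). Orthogonal integrated conditional moment tests for treatment effect heterogeneity. arXiv:2607.12622.

A. Makur and Y. Polyanskiy (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory* 64. arXiv:1609.06877.

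W. K. Newey and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Y. Polyanskiy and Y. Wu (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer. arXiv:1508.06025.

Y. Polyanskiy and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2. arXiv:1806.04195.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

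F. Yu (2026). A variance-based test for heterogeneous treatment effects. arXiv:2607.17451.
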